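# Simplifying the Failure Guarantees for Graph-based Semi-Supervised Learning in the Partially Labelled Stochastic Block Model

Claude

*Autonomous unpublished manuscript*

## Abstract

A semi-supervised learner on a graph draws on two sources of evidence: the edges and a few noisy labels. The main theorem of [Saha *et al.*, 2020] says when the two together are too weak to recover the labels in the Partially-Labelled Stochastic Block Model (PLSBM). We give a half-page proof that uses only Jensen's inequality and covers every number of nodes, every number of communities and every weakly assortative connectivity matrix. The theorem as printed is false at some noise levels. Our proof supplies the correct label term and keeps every other constant. We also derive that paper's conditions for exact recovery, and its conjecture on partial recovery, from one counting argument.

## 1 Introduction

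Graph-based semi-supervised learning (G-SSL) extends a small set of known labels to a whole graph, on the assumption that neighbours tend to agree. Label Propagation (LP) [Zhu *et al.*, 2003] is the standard example. [Yamaguchi and Hayashi, 2017] related LP to inference in the PLSBM, and [Saha *et al.*, 2020] used this model to study its accuracy.

The main result of the latter work, its Theorem 2, is a finite-sample condition under which every algorithm fails. The proof sketched there follows [Ke and Honorio, 2018], who treat two communities without labels. That route invokes Fano's inequality, bounds mutual information by divergences between pairs of labellings, factorises these over the edges, and bounds the factors uniformly. The shortest related argument we know compares all labellings with a single Erdős–Rényi graph, as [Hajek *et al.*, 2017] do for one hidden community. Both arguments concern two edge probabilities, and neither gives the stated constant for a general matrix as it stands (§4).

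We keep the single reference graph and give it an explicit density: the average, over the rows of the connectivity matrix, of the midpoint of the row's range. The theorem then follows from Jensen's inequality, without mutual information, pairs of labellings or case distinctions.

This work makes the following contributions (see Table 1):

- We prove the failure theorem from first principles, with a corrected label term, and show that a correction is unavoidable (§4).
- We obtain a per-node accuracy bound from the same computation (§4).
- We prove the necessary conditions for exact recovery in all three label regimes at once, without the theorem of [Saad and Nosratinia, 2018] from which they were deduced (§5).
- We deduce the partial recovery conjecture of [Saha *et al.*, 2020] (§6).

| Statement in [Saha *et al.*, 2020] | Tools there | Tools here | Correction needed |
|---|---|---|---|
| Theorem 2 (failure) | Fano's inequality, mutual information bounds | Jensen's inequality | Label term |
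| Theorem 3 (exact recovery) | [Saad and Nosratinia, 2018], via large deviations | Stirling's formula, symmetry | $>2$ becomes $\ge 2$ |
| Conjecture 1 (partial recovery) | Experiments | As for exact recovery | None |

Table 1: The results proved in this work.

## 2 Background

### 2.1 Partially-Labelled Stochastic Block Model

**Definition 1** (PLSBM [Yamaguchi and Hayashi, 2017; Saha *et al.*, 2020]). *Let $n,K\ge2$ and $\epsilon_l,\alpha\in[0,1]$, and let $Q\in(0,1)^{K\times K}$ be symmetric. In $PLSBM(n,\epsilon_l,\alpha,K,Q)$, the labelling $X=(x_1,\dots,x_n)$ is uniform on $[K]^n$. Given $X$, the following are drawn independently:*

1. *For each $i<j$, an edge indicator $A_{ij}\sim\mathrm{Bern}(Q_{x_ix_j})$.*
2. *For each $i$, a symbol $x_i'$. It equals $0$ (unlabelled) with probability $1-\epsilon_l$, equals $x_i$ with probability $\epsilon_l(1-\alpha)$, and equals each other label with probability $\epsilon_l\alpha/(K-1)$.*

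An estimator $\widehat X$ is a function of the observation $Y=(A,X')$. Randomised estimators are covered by conditioning on their random seed. The matrix $Q$ is *weakly assortative* if $Q_{kk}\ge Q_{kl}$ for all $k,l$.

### 2.2 The Failure Condition

For $z\in[0,1]$, write $z(1)=z$ and $z(0)=1-z$. Logarithms are natural, and $0\log0=0$. Put

$$\mathrm{kl}(p\|q)=\sum_{e\in\{0,1\}}p(e)\log\frac{p(e)}{q(e)},\qquad D=\max_{k,l}\mathrm{kl}(Q_{kk}\|Q_{kl}),\qquad g(t)=t+\frac1t-2 .$$

After its hypothesis is multiplied by $\binom n2$, Theorem 2 of [Saha *et al.*, 2020] asserts that $\Pr(\widehat X\ne X)\ge\delta$ whenever $Q$ is weakly assortative and

$$\binom n2D+n\epsilon_l\,g\big(\alpha(K-1)\big)+\log2\le(1-\delta)\,n\log K. \tag{1}$$

## 3 Preparation

### 3.1 The Label Term

The assertion above fails for some parameters. Take $n=2$, $K=5$, $\alpha=1/4$, $\epsilon_l=1$ and a constant matrix $Q$. Then $D=g(1)=0$, so (1) holds with $\delta=3/4$. Yet $\widehat X=X'$ errs with probability $7/16$. The same happens for every fixed $n$ when $\alpha=1/(K-1)$ and $K$ is large.

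We therefore replace $g(\alpha(K-1))$ by the divergence of a revealed label from a uniform one:

$$c=(1-\alpha)\log\big(K(1-\alpha)\big)+\alpha\log\frac{K\alpha}{K-1}.$$

The two terms are compared after the proof in §4.

### 3.2 Origin of the Ideas

The ingredients of §4 are classical. Step 1 below is the variational proof, after Donsker and Varadhan, of Fano's inequality with a reference measure; see [Gerchinovitz *et al.*, 2020] for that form of the inequality. Step 2 is a two-variable form of the tensorisation of entropy [Boucheron *et al.*, 2013, Chapter 4]. Lemma 1 compares two divergences through second derivatives, as in [Taneja, 2005]. What we add is the choice of row midpoints, which makes these pieces yield the constant $D$.

The argument of §5 adapts the "ambiguous vertices" of [Abbe and Sandon, 2015]; see also [Rácz and Bubeck, 2017]. We include the observed symbol in the profile of a node and count the resulting mistakes. [Asadi *et al.*, 2026] give an exact recovery converse for general node data, and [Yun and Proutiere, 2016] study the number of mistakes when no node labels are revealed. None of these results is assumed below.

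## 4 Failure of Recovery & an Upper Bound on Accuracy

We begin with the main theorem.

**Theorem 1.** *Let $(A,X')\sim PLSBM(n,\epsilon_l,\alpha,K,Q)$, with $Q$ weakly assortative. Every estimator satisfies*

$$\Pr(\widehat X=X)\cdot n\log K\le\binom n2D+n\epsilon_l\,c+\log2. \tag{2}$$

*In particular, $\Pr(\widehat X\neq X)\ge\delta$ whenever*

$$D\le\frac{2(1-\delta)\log K-2\epsilon_l\,c}{n-1}-\frac{\log 2}{\binom n2}.$$

The proof uses one inequality between numbers.

**Lemma 1.** *If $0<q\le z\le p<1$, then $\mathrm{kl}\big(z\,\|\,\tfrac{p+q}2\big)\le\tfrac12\mathrm{kl}(p\|q)$.*

*Proof.* The left side is convex in $z$, so it suffices to check the endpoints. For $z=p$, use $\frac{p(e)+q(e)}2\ge\sqrt{p(e)q(e)}$. For $z=q$, let $B\sim\mathrm{Bern}(q)$ and $L=p(B)/q(B)$, so that $\mathbb EL=1$. The right side minus the left side is $\mathbb E\psi(L)$, where

$$\psi(t)=\tfrac t2\log t+\log\tfrac{1+t}2,\qquad \psi''(t)=\tfrac1{2t}-\tfrac1{(1+t)^2}>0.$$

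Hence $\mathbb E\psi(L)\ge\psi(1)=0$. □

*Proof of Theorem 1.* Let $r_k=\frac12(Q_{kk}+\min_lQ_{kl})$, and let $r$ be the average of $r_1,\dots,r_K$. Write $P(y\mid x)$ for the law of $Y$ given $X=x$. Let $R$ be the law under which all coordinates of $Y$ are independent, each edge has probability $r$, and each symbol is $0$ with probability $1-\epsilon_l$ and otherwise uniform on $[K]$.

**Step 1: the whole graph.** Let $F(x,y)=K^n$ if $x=\widehat X(y)$, and $F(x,y)=1$ otherwise. Then $\sum_xF(x,y)\le2K^n$ for every $y$, so

$$\mathbb E\,\frac{F(X,Y)R(Y)}{P(Y\mid X)}\le K^{-n}\sum_{x,y}F(x,y)R(y)\le2.$$

By Jensen's inequality, the expected logarithm of this ratio is at most $\log 2$. Since $P(\cdot\mid x)$ and $R$ are products, this reads

$$\Pr(\widehat X=X)\cdot n\log K\le\binom n2\,\mathbb E\log\frac{Q_{kl}(B)}{r(B)}+n\epsilon_l\,c+\log 2,$$

where $k,l$ are independent and uniform on $[K]$, and $B\sim\mathrm{Bern}(Q_{kl})$ given $k,l$.

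**Step 2: one edge.** Factor

$$\frac{Q_{kl}(B)}{r(B)}=\frac{Q_{kl}(B)}{r_k(B)}\cdot\frac{Q_{kl}(B)}{r_l(B)}\cdot\frac{r_k(B)\,r_l(B)}{r(B)\,Q_{kl}(B)}.$$

The entry $Q_{kl}$ lies in both row $k$ and row $l$, and each row is largest on the diagonal. By Lemma 1, each of the first two factors has expected logarithm at most $D/2$. Since $k$ and $l$ are independent, the third factor has mean $\sum_e r(e)^2/r(e)=1$, so its expected logarithm is at most $0$. The total is at most $D$, which proves (2). □

**Discussion** (relation to the printed statement). Theorem 1 implies the printed theorem, for all $n$, $Q$, $\epsilon_l$ and $\delta$, whenever $c\le g(\alpha(K-1))$. Put $\Delta=1-\alpha-\frac{\alpha}{K-1}$. We have $c\le\log K$, and $\log t\le t-1$ gives $c\le(K-1)\Delta^2$. Consequently:

- For $K=2$, the printed theorem holds for all $\alpha\le2/3$, since then $c\le(1-2\alpha)^2\le(1-\alpha)^2\le g(\alpha)$.
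- For every $K$, it holds when $\alpha(K-1)$ lies outside the interval $\big(\frac1{2+\log K},\,2+\log K\big)$.
- For every $K$ and every $\alpha\in(0,1)$, it holds once $\alpha(K-1)$ is replaced by the likelihood ratio $\tau=(1-\alpha)(K-1)/\alpha$ of a revealed label. Indeed, $g(\tau)=\frac{(K-1)\Delta^2}{\alpha(1-\alpha)}\ge c$.

When $c>g(\alpha(K-1))$, the printed statement is false for some pairs $(K,\alpha)$, by §3.1, and we make no claim about it for the others. The original route cannot reach these pairs either. It requires $I(X;Y)\le\binom n2D+n\epsilon_l\,g(\alpha(K-1))$, whereas a constant $Q$ has $D=0$ and $I(X;Y)=n\epsilon_l\,c$.

**Discussion** (why midpoints). If the diagonal of $Q$ is constant, Step 1 with $r=\min_{k,l}Q_{kl}$ is already the whole proof, since then $\mathrm{kl}(Q_{kl}\|r)\le D$. In general, however, $D$ does not bound the divergence between two entries of $Q$. For the weakly assortative matrix

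$$Q=\begin{pmatrix}z+h&z&z\\ z&z&z-h\\ z&z-h&z\end{pmatrix},$$

the ratio $\mathrm{kl}(z+h\|z-h)/D$ tends to $4$ as $h\downarrow0$. Comparing pairs of labellings also brings in reversed divergences, and these can be far larger. With $K=2$, $Q_{12}=1/2$ and $Q_{11}=Q_{22}=p\to1$, we have $D\le\log2$ but $\mathrm{kl}(1/2\|p)\to\infty$. Step 2 avoids both difficulties. This comparison refers to the sketch in [Saha *et al.*, 2020] and the full proof in [Ke and Honorio, 2018]; we have not seen the supplement to the former.

**Discussion** (accuracy). Theorem 1 concerns the event that at least one label is wrong. It does not bound the expected accuracy by $1-\delta$. For example, with $D=\epsilon_l=0$ it allows $\delta\to1$ as $n\to\infty$, while guessing has accuracy $1/K$. A different choice of $F$ gives a valid bound on accuracy.

**Corollary 1** (Accuracy of LP). *In the setting of Theorem 1, the expected fraction $\rho$ of nodes labelled correctly by LP, or by any other estimator, satisfies*

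$$\mathrm{kl}(\rho\,\|\,1/K)\le\frac{n-1}2D+\epsilon_l\,c.$$

*Proof.* In Step 1, take $F(x,y)=w^N$, where $w>0$ and $N$ counts the coordinates on which $x$ and $\widehat X(y)$ agree. Now $\sum_xF(x,y)=(w+K-1)^n$, so the same two steps give

$$\rho\log w-\log\frac{w+K-1}K\le\frac{n-1}2D+\epsilon_l\,c.$$

Put $w=(K-1)\rho/(1-\rho)$, passing to a limit if $\rho\in\{0,1\}$. □

## 5 Exact Recovery & Perfect Accuracy

We turn to the asymptotic results, which concern two communities of equal size.

**Definition 2** (Symmetric PLSBM). *Fix $a>b>0$ and let $n$ be even. The labelling $X$ is uniform among the vectors in $\{\pm1\}^n$ with $n/2$ entries of each sign. Edges have probability $p=a\frac{\log n}n$ within a community and $q=b\frac{\log n}n$ across. Symbols are drawn as in Definition 1, and $\epsilon_l,\alpha$ may depend on $n$.*

Write $M(\sigma\mid x)=\Pr(x_i'=\sigma\mid x_i=x)$. For constants $\beta_1,\beta_2\ge0$, say that the labels have *type* $(\beta_1,\beta_2)$ if some symbol $\sigma\in\{0,\pm1\}$ satisfies

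$$M(\sigma\mid+1)=n^{-\beta_2+o(1)},\qquad M(\sigma\mid-1)=n^{-\beta_1-\beta_2+o(1)}.$$

This includes the three regimes of [Saha *et al.*, 2020]:

1. In $\mathcal R_1$, either $1-\epsilon_l$ is $n^{o(1)}$, or both $\epsilon_l\alpha$ and $\epsilon_l(1-\alpha)$ are. The type is $(0,0)$, with $\sigma=0$ or $\sigma=+1$ respectively.
2. In $\mathcal R_2$, the same holds with $n^{-\beta+o(1)}$. The type is $(0,\beta)$.
3. In $\mathcal R_3$, $(1-\alpha)/\alpha=n^{\pm\beta_1+o(1)}$, and the larger of $\epsilon_l\alpha$ and $\epsilon_l(1-\alpha)$ is $n^{-\beta_2+o(1)}$. The type is $(\beta_1,\beta_2)$, with $\sigma=\pm1$ according to the sign.

Let $T=\log\frac ab$ and $\gamma=\sqrt{\beta_1^2+abT^2}$, and put

$$\eta(a,b,\beta_1)=a+b+\beta_1-\frac{2\gamma}T+\frac{\beta_1}T\log\frac{\gamma+\beta_1}{\gamma-\beta_1},\qquad\theta=\tfrac12\eta(a,b,\beta_1)+\beta_2.$$

In the three regimes, $2\theta$ equals $(\sqrt a-\sqrt b)^2$, $(\sqrt a-\sqrt b)^2+2\beta$ and $\eta(a,b,\beta_1)+2\beta_2$ respectively. Below, "w.h.p." means with probability tending to $1$.

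**Theorem 2.** *Consider a symmetric PLSBM with labels of type $(\beta_1,\beta_2)$ and $\theta<1$. For every fixed $\kappa>0$, every estimator mislabels more than $n^{1-\theta-\kappa}$ nodes w.h.p.*

*Proof.* Let $u=\frac{\gamma-\beta_1}{2T}$ and $v=\frac{\gamma+\beta_1}{2T}$. These are positive, with $uv=ab/4$ and $v-u=\beta_1/T$. Fix a set $S$ of $\lfloor n/\log^2n\rfloor$ nodes. Call $i\in S$ a *twin* if it has no neighbour in $S$, its symbol is $\sigma$, and it has exactly $\lfloor u\log n\rfloor$ neighbours in community $+1$ and $\lfloor v\log n\rfloor$ in community $-1$.

We use the following fact three times. A binomial or hypergeometric variable with mean $\mu$ has variance at most $\mu$, so by Chebyshev's inequality it is at least $\mu/2$ with probability at least $1-4/\mu$.

**Step 1: both communities contain many twins.** W.h.p. each community has at least $|S|/4$ nodes in $S$. The expected number of edges inside $S$ is at most $p|S|^2=o(|S|)$. By Markov's inequality, w.h.p. each community therefore has at least $|S|/5$ nodes in $S$ with no neighbour in $S$. Given $X$ and the edges inside $S$, these nodes are twins independently of one another.

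Each community has $n/2-O(|S|)$ nodes outside $S$. For such a number $m$, and fixed $d,z>0$, Stirling's formula gives, uniformly in $m$,

$$\Pr\Big(\mathrm{Bin}\big(m,\tfrac{d\log n}n\big)=\lfloor z\log n\rfloor\Big)=n^{-J_d(z)+o(1)},\qquad J_d(z)=\frac d2-z+z\log\frac{2z}d.$$

So each of our nodes in community $\pm1$ is a twin with probability $n^{-\theta_\pm+o(1)}$, where

$$\theta_+=\beta_2+J_a(u)+J_b(v),\qquad\theta_-=\beta_1+\beta_2+J_b(u)+J_a(v).$$

By the choice of $u$ and $v$, we have $\theta_--\theta_+=\beta_1-(v-u)T=0$ and

$$\theta_++\theta_-=2\beta_2+\beta_1+a+b-2(u+v)+(v-u)\log\frac vu=2\theta.$$

Thus $\theta_\pm=\theta$, and w.h.p. each community has at least $t$ twins, for some deterministic $t=n^{1-\theta-o(1)}\to\infty$.

**Step 2: twins cannot be told apart.** Condition on $Y$ and on the labels outside $S$, which together determine the set $U$ of twins. Condition also on the labels in $S\setminus U$. The number of twins in each community is now determined, and we may suppose that both numbers are at least $t$.

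The likelihood of a balanced labelling $x$ depends on $x$ only through the number of edges within communities and the product $\prod_iM(x_i'\mid x_i)$. Twins are pairwise non-adjacent and have the same neighbour counts and the same symbol, so permuting the labels on $U$ changes neither quantity. The labels on $U$ are therefore arranged uniformly at random.

The estimator assigns one and the same label to at least half of $U$. The number of mistakes among those nodes is hypergeometric with mean at least $t/2$. Hence w.h.p. it is at least $t/4$, which exceeds $n^{1-\theta-\kappa}$ for large $n$. □

**Corollary 2** (Perfect accuracy of LP). *In each of the three regimes, if LP, the maximum likelihood estimator (MLE) or any other estimator recovers $X$ exactly w.h.p., then $2\theta\ge2$.*

*Proof.* If $\theta<1$, apply Theorem 2 with $\kappa=1-\theta$. □

**Discussion.** Theorem 3 of [Saha *et al.*, 2020] states this conclusion with a strict inequality, but exact recovery can occur at equality. Fix $\beta\in(0,1)$ and $a,b$ with $(\sqrt a-\sqrt b)^2=2(1-\beta)$. Take $\alpha=0$ and $1-\epsilon_l=n^{-\beta}/\log n$. This lies in $\mathcal R_2$, with $2\theta=2$.

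Keep the revealed labels, and label every other node by a majority vote of its labelled neighbours. Suppose a given unlabelled node receives $N$ correct and $N'$ incorrect votes. With $z=\sqrt{a/b}$,

$$\Pr(N'\ge N)\le\mathbb Ez^{N'-N}=\big(1+\epsilon_lq(z-1)\big)^{n/2}\big(1-\epsilon_lp(1-z^{-1})\big)^{n/2-1}\le e^p\,n^{-\epsilon_l(1-\beta)}=O(n^{\beta-1}).$$

The expected number of mistakes is thus $O(1/\log n)$. The MLE maximises the probability of exact recovery under the uniform prior, so it too succeeds w.h.p.

## 6 Partial Recovery & Near-Perfect Accuracy

Because Theorem 2 counts mistakes, it also proves Conjecture 1 of [Saha *et al.*, 2020]. The conjecture concerns the MLE, but the conclusion holds for every estimator.

**Corollary 3** (Near-perfect accuracy of LP). *In each of the three regimes, if an estimator makes at most $s$ mistakes w.h.p., where $1\le s=o(n)$, then*

$$\liminf_{n\to\infty}\frac{\log n}{\log(n/s)}\cdot2\theta\ge2.$$

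*Proof.* If $\theta\ge1$, use $\log(n/s)\le\log n$. Otherwise, fix $\kappa>0$. Theorem 2 gives $s>n^{1-\theta-\kappa}$ for all large $n$, so the limit inferior is at least $2\theta/(\theta+\kappa)$. The function $J_d$ is non-negative and vanishes only at $d/2$, so $2\theta\ge J_a(u)+J_b(u)>0$. Now let $\kappa\to0$. □

## 7 Conclusion

The failure theorem for the PLSBM, with its label term corrected, follows from Jensen's inequality once the reference graph is built from the row midpoints of $Q$. The same computation bounds the accuracy of every G-SSL algorithm. At logarithmic degrees, one count of indistinguishable nodes gives the necessary conditions for both exact and partial recovery. All of these results are limits on what an algorithm can do. Whether LP attains them is a separate question, which we have not addressed.
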